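# PATTERN SEARCH FOR MIXED VARIABLE PROGRAMMING ON GENERIC MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed variable pattern search algorithm of Audet and Dennis can converge to a point that has a nonstationary discrete neighbor of equal objective value. They exclude this, away from the bounds, by a more expensive extended poll. We show that a generic mesh can replace that expense. Let the objective have a compact level set and be continuously differentiable in its $n$ continuous variables. Suppose also that $n\le2$, or that the objective is definable in an o-minimal structure, or that it is of class $C^r$ with $r=2n+\lfloor (n-1)^2/4\rfloor$. Without bounds, neighbors of equal value are then stationary for almost every basis matrix, whatever the order of polling. With bounds, the same holds, boundary included, for almost every diagonal scaling of a suitable fixed set of directions, provided that the coordinate polls required near the bounds are cyclic or complete. If only such coordinate polls are used, continuous differentiability suffices in every dimension. For definable problems without bounds and almost every basis matrix, the whole sequence of mesh sizes tends to zero. Two examples show that neither the exceptional null set nor the condition near the bounds can be omitted.

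**Key words.** pattern search, mixed variable programming, opportunistic polling, convergence analysis, Sard's theorem, o-minimal structures

**AMS subject classifications.** 65K05, 90C11, 90C56

## 1. Introduction

Audet and Dennis [4] carried the pattern search methods of Torczon [18] and of Lewis and Torczon [11] over to problems that have categorical variables besides bound constrained continuous ones. The user attaches to each point $x$ a finite set of neighbors $\mathcal N(x)$. Let $\chi$ denote the norm of the projected gradient in the continuous variables. For a continuously differentiable objective $f$ with a compact level set, the algorithm of [4] has a limit point $\hat x$ such that

$$\chi(\hat x)=0\quad\text{and}\quad f(\hat x)\le f(\hat y)\ \text{ for every }\hat y\in\mathcal N(\hat x).\tag{1.1}$$

A local minimizer in the sense of [4] satisfies one more first-order condition:

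$$\chi(\hat y)=0\quad\text{for every }\hat y\in\mathcal N(\hat x)\text{ with }f(\hat y)=f(\hat x).\tag{1.2}$$

An example in [4] shows that the algorithm can violate (1.2). The strongest result of that paper, its Theorem 4.12, recovers the condition at points strictly inside the bounds. It requires a *strong extended poll*, which evaluates all $2n$ coordinate directions before every move.

The later results of this kind that we know also rest on a change of algorithm. Lucidi, Piccialli, and Sciandrone [13] obtain (1.2) from local searches with a sufficient decrease property, as do Liuzzi, Lucidi, and Rinaldi [12] for integer variables. For continuous variables, the covering step of [3] yields local minimizers by sampling densely around the limit. The mesh adaptive methods of [1], [5] treat nonsmooth functions and general constraints, but to our knowledge they do not give (1.2) for the ordinary extended poll. The situation is similar for the iterates themselves. That their gradients tend to zero is known under complete polling with vanishing mesh size [18], or under sufficient decrease with step expansion (see the survey [8]). Audet [2] shows that it fails for pattern search in general.

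We show that these failures depend on a coincidence between the objective and the mesh. For the three classes of objectives described in section 2.2, and in the absence of bounds, the ordinary algorithm satisfies (1.2) for almost every basis matrix. One null set of matrices covers all search strategies, poll orders, and neighbor sets, so the order may be chosen by a surrogate or even by an adversary. No nondegeneracy of the objective is assumed.

Bounds force the coordinate directions to belong to the mesh, so a fully generic matrix is not available. We prove that a generic *diagonal* matrix is enough. The conditions are that the freely ordered directions satisfy an explicit condition on their minors, and that coordinate polls be complete or follow a cyclic order. The resulting Theorem 4.9 contains Theorem 4.12 of [4] under its original hypotheses and extends it to the boundary.

We also obtain results on whole sequences. For definable problems without bounds and almost every basis matrix, the mesh sizes tend to zero, where [4] gives this only for a subsequence. If, moreover, the continuous poll comes first and the search is skipped after each success, then every limit point of the iterates is stationary.

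The proof shows that a failure of (1.2) forces a subspace spanned by poll directions to be tangent to a level set along a continuum, and that such tangencies are rare. Several ingredients have precedents. Bounding the length of a path by the decrease along it is the device of [18] and [4]. Powell [16] observed that his example of cycling in coordinate descent is unstable. The rarity of extended tangencies is the theme of Ewald, Larman, and Rogers [9] for convex bodies and of Mather [14] for smooth submanifolds. In those works the subspace varies freely, whereas here only $n$ scale factors vary.

Section 2 states the problem and the assumptions, and section 3 describes the algorithm. Section 4 contains the analysis. Section 5 gives the two examples.

## 2. Mixed variables

### 2.1. Stationarity for mixed variables

We minimize $f$ over $\Omega=\Omega^c\times\Omega^d$. Here $\Omega^c=[\ell,u]\subset\mathbb R^n$, with $\ell<u$ and infinite bounds allowed, and $\Omega^d$ is a set of integer vectors, called *categories*. Points are written $x=(x^c,x^d)$. As in [4], the finite sets $\mathcal N(x)\subset\Omega$ are assumed continuous: if $x_k\to\hat x$ and $\hat y\in\mathcal N(\hat x)$, then there are $y_k\in\mathcal N(x_k)$ with $y_k\to\hat y$.

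Let $x_0$ be the initial point and let $\xi>0$. The two assumptions of [4] are in force throughout.

**(A1)** The set $L=\{x\in\Omega: f(x)\le f(x_0)+\xi\}$ is compact.

Thus only finitely many categories $d$ have a nonempty slice $L_d=\{p:(p,d)\in L\}$. We ignore the others.

**(A2)** Each $g_d=f(\cdot,d)$ is continuously differentiable on an open set $U_d\subset\mathbb R^n$ containing $L_d$.

With $\Pi$ the projection onto $\Omega^c$, put
$$\chi(p,d)=\|p-\Pi(p-\nabla g_d(p))\|.$$
This function is continuous on $L$. It vanishes exactly when $(q-p)^T\nabla g_d(p)\ge0$ for all $q\in\Omega^c$, and we then call the point *stationary*. Let $\Sigma_d$ be the compact set of stationary points in $L_d$. The elements of $g_d(\Sigma_d)$ are the *stationary values* of $g_d$.

A stationary point is a critical point of the restriction of $g_d$ to the relatively open face of $\Omega^c$ that contains it. Here the interior counts as a face, and a vertex counts as a critical point.

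### 2.2. Three classes of objectives

The results on generic meshes need one more assumption, which we invoke explicitly.

**(A3)** At least one of the following holds:

- (i) $n\le2$;
- (ii) each $g_d$ is of class $C^r$ on $U_d$, where $r=2n+\lfloor(n-1)^2/4\rfloor$;
- (iii) the functions $g_d:U_d\to\mathbb R$ are definable in one o-minimal expansion of the real field.

Class (iii) contains the semialgebraic functions and, after shrinking $U_d$, the real analytic ones. It asks for no derivative beyond the first. We do not know whether (A3) can be dropped when $n\ge3$.

We use the following standard facts from o-minimal geometry [7]. "Null" always refers to Lebesgue measure.

- A set described by a first-order formula in definable data is definable. A definable family of nonempty sets has a definable selection.
- A definable map on a subset of $\mathbb R^N$ is $C^1$ on an open set that fills its domain up to a null set. A definable null set is nowhere dense.
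- A definable $C^1$ function has finitely many critical values. In case (iii) there are therefore finitely many stationary values.

We also use Sard's theorem [17]: the critical values of a $C^r$ map from an $N$-dimensional manifold to $\mathbb R^n$ form a null set if $r>\max\{0,N-n\}$.

## 3. Pattern search methods

This section recalls the algorithm of [4] and distinguishes two ways of polling.

### 3.1. The mesh and its basis matrix

Fix a nonsingular *basis matrix* $G\in\mathbb R^{n\times n}$. At iteration $k$, with incumbent $x_k$ and mesh size $\Delta_k$, the continuous part of every trial point, neighbors included, lies in $x_k^c+\Delta_kG\mathbb Z^n$. We take $\Delta_0$ rational, since a scalar factor can be absorbed in $G$.

### 3.2. Guarded and free polls

Let $\mathcal B$ be a finite family of finite positive spanning sets contained in $G\mathbb Z^n\setminus\{0\}$. A *continuous poll* with center $(p,d)$ and size $t$ chooses $B\in\mathcal B$ and examines feasible points $(p+tb,d)$ with $b\in B$. If some of them are strictly better than the center, it *succeeds* and returns one of these. Otherwise it *fails*.

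A *coordinate set* consists of one positive multiple of each of the $2n$ signed axes $\pm e_i$. As in [4], such a set must be used whenever the center is within a fixed distance $\varepsilon>0$ of a finite bound.

We call a poll *guarded* if it uses a coordinate set and is of one of two kinds.

- A *complete* poll returns a best feasible trial point when it succeeds.
- A *cyclic* poll visits the signed axes in a fixed circular order and returns the first feasible improvement. It starts just after the axis accepted by the latest successful cyclic poll, or anywhere if there has been none.

Let $Z\subset\mathbb Z^n\setminus\{0\}$ be finite. We call a poll *free* if $B\subset GZ$. A free poll may use any order and return any improving point. The strong extended poll of [4] consists of complete guarded polls. At the other extreme, every poll is free when $GZ$ contains all the sets of $\mathcal B$.

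**Definition 3.1.** *A subspace $V\subset\mathbb R^n$ of dimension $m$, with $0<m<n$, is* oblique *if all $m\times m$ minors of an $n\times m$ basis of $V$ are nonzero. The set $Z$ is* oblique *if every proper nonzero subspace spanned by elements of $Z$ is oblique.*

For example, take a rational $q\in(0,1)$ and let $Q$ be an integer matrix that is a positive multiple of $(q^{(i-j)^2})$. Up to row and column factors, $Q$ is the Vandermonde matrix with the distinct positive nodes $q^{-2i}$, so none of its minors vanishes. Hence $Z=\{\pm Qe_j\}$ is an oblique positive basis. For small $q$, its directions are as close to the axes as one likes.

### 3.3. The algorithm

Fix a rational $\tau>1$. Iteration $k$ has three steps.

1. **SEARCH.** Evaluate $f$ at finitely many feasible mesh points, possibly none. If one is better than $x_k$, go to step 3.
2. **POLL.** Carry out the following stages, in any order, stopping when one returns a point better than $x_k$:
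   - a continuous poll of size $\Delta_k$ at $x_k$;
   - the evaluation of $f$ on $\mathcal N(x_k)$;
   - an EXTENDED POLL from each $y\in\mathcal N(x_k)$ with $f(x_k)\le f(y)\le f(x_k)+\xi$, one neighbor at a time. This sets $y^0=y$ and obtains $y^{j+1}$ by a continuous poll of size $\Delta_k$ at $y^j$, until a poll fails or $x_k$ is improved.
3. **Update.** If a better point was found, the iteration is *successful* and that point is $x_{k+1}$. Otherwise $x_{k+1}=x_k$. Set $\Delta_{k+1}=\tau^{\omega_k}\Delta_k$, where the integers $\omega_k$ are bounded, nonnegative at successful iterations, and negative at the others.

A *refining subsequence* is a convergent subsequence of unsuccessful iterates along which $\Delta_k\to0$. We take the following from [4, Theorems 4.2, 4.4, 4.7 and Proposition 4.3].

**Proposition 3.2.** *Every run satisfies $\liminf_k\Delta_k=0$ and has a refining subsequence. The limit $\hat x$ of any refining subsequence satisfies* (1.1).

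## 4. Proof of convergence

We first treat the mesh size. We then describe the limits of sequences of polls that gain almost nothing, and show that for a generic mesh these limits consist of stationary points. The main results follow in section 4.4.

### 4.1. Convergence of the mesh size

The first lemma says that a thin definable set does not contain $n+1$ prescribed points of a translate of a generic lattice. The Jacobian argument is familiar from semialgebraic Kakeya problems; compare [10].

**Lemma 4.1.** *Let $X\subset\mathbb R^n$ be definable with empty interior, and let $z_0,\dots,z_n\in\mathbb R^n$ be distinct. The matrices $G$ for which some $a$ satisfies $a+Gz_i\in X$ for all $i$ form a null set.*

*Proof.* This set is definable. If it is not null, there is a $C^1$ selection $a(G)$ near some matrix $G_0$. Choose $\zeta$ so that the numbers $t_i=\zeta^Tz_i$ are distinct. For small $v\in\mathbb R^n$, each of the maps
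$$v\mapsto a(G_0+v\zeta^T)+G_0z_i+t_iv$$
takes values in $X$. Their Jacobians at $0$ are $M+t_iI$ for a single matrix $M$. Since $M$ has at most $n$ eigenvalues, one of the Jacobians is nonsingular. Then $X$ has an interior point, a contradiction. □

**Theorem 4.2.** *Assume* (A3)(iii) *and that there are no finite bounds. For all $G$ outside a null set depending only on $f$ and $L$, every run satisfies $\lim_k\Delta_k=0$.*

*Proof.* Let $X$ be the union of the boundaries of the open sets $\{p\in U_d:g_d(p)>c\}$, where $d$ ranges over the categories and $c$ over the stationary values of all categories. The union is finite, so $X$ is definable and nowhere dense. Discard the null sets of Lemma 4.1 for all tuples of distinct rational vectors.

Suppose that $\limsup_k\Delta_k>\bar\Delta>0$. Then infinitely many iterations succeed, so $f(x_k)>c:=\lim_i f(x_i)$ for all $k$. By Proposition 3.2, $c$ is a stationary value.

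Choose $\beta>1$ with $\Delta_{k+1}\le\beta\Delta_k$ for all $k$. Let $N$ be $n+1$ times the number of categories, and put $\underline\Delta=\beta^{-N-1}\bar\Delta$. Since $\liminf_k\Delta_k=0$, there are arbitrarily large $k_1<k_2$ with
$$\Delta_{k_1}<\underline\Delta,\qquad \Delta_{k_2}\ge\bar\Delta,\qquad \underline\Delta\le\Delta_k<\bar\Delta\quad(k_1<k<k_2).$$
As $\Delta_{k_1+1}<\beta^{-N}\bar\Delta$, at least $N$ of the iterations strictly between $k_1$ and $k_2$ succeed. Hence $n+1$ distinct iterates with indices in $(k_1,k_2]$ share a category.

The mesh sizes in $[\underline\Delta,\bar\Delta)$ belong to a finite set of rationals, with a common denominator $q$. The continuous parts of the $n+1$ iterates thus have the form $a+Gz_i$, where $z_0=0$ and the $z_i\in q^{-1}\mathbb Z^n$ are distinct. By (A1), $a$ and the $z_i$ are bounded independently of $k_1$.

Let $k_1\to\infty$ along a subsequence on which the category $d$ and the $z_i$ are fixed and $a\to\hat a$. Each $\hat a+Gz_i$ lies in $L_d$, has value $c$, and is a limit of points with $g_d>c$. It therefore belongs to $X$, contrary to the choice of $G$. □

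### 4.2. Chains of polls

In this section and the next we fix a category and write $g$, $U$, $\Sigma$, $\chi(p)$ for $g_d$, $U_d$, $\Sigma_d$, $\chi(p,d)$.

A *chain* is a sequence $p_0,\dots,p_J\in L_d$, with $J\ge0$, of centers of consecutive continuous polls such that:

- each poll is guarded or free, and the sizes are nondecreasing;
- the poll at $p_j$ returns $p_{j+1}$ for $j<J$, and the poll at $p_J$ fails.

The *size* of the chain is that of its last poll, and its *gain* is $g(p_0)-g(p_J)$. For $q\in L_d$, put
$$D(q)=\{b\in GZ:\ b^T\nabla g(q)=0\}.$$
We begin with the local behavior near a nonstationary point.

**Lemma 4.3.** *Let $q\in L_d\setminus\Sigma$. There are $\rho,\kappa,\bar t>0$ and a signed axis $e$ such that, for all $p\in L_d$ with $\|p-q\|\le\rho$ and all sizes $t\le\bar t$:*

- (a) *in each coordinate set of $\mathcal B$, the step from $p$ along $e$ is feasible and lowers $g$ by at least $\kappa t$;*
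- (b) *every continuous poll at $p$ succeeds;*
- (c) *if $b\in GZ\setminus D(q)$ and $g(p+tb)<g(p)$, then $g(p+tb)\le g(p)-\kappa t$;*
- (d) *$p\notin\Sigma$ and $D(p)\subset D(q)$.*

*Proof.* Since $\Omega^c$ is a box and $q$ is not stationary, some signed axis $e$ is feasible at $q$ and has $e^T\nabla g(q)<0$. The bound toward which $e$ points is inactive near $q$. The mean value theorem gives (a), and hence (b) for coordinate sets.

Any other set $B$ is used only at distance at least $\varepsilon$ from the bounds, where all its trial points are feasible for small $t$. As $\nabla g(q)\ne0$, some $b\in B$ has $b^T\nabla g(q)<0$. This completes (b), since $\mathcal B$ is finite.

Finally, $\chi$ and the functions $|b^T\nabla g|$ with $b\in GZ\setminus D(q)$ are bounded away from zero near $q$. This gives (c) and (d). □

A *continuum* is a nonempty compact connected set. Recall that the nonempty closed subsets of $L_d$ form a compact space in the Hausdorff metric. A Hausdorff limit of finite paths whose step lengths tend to zero uniformly is a continuum.

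**Lemma 4.4.** *Let a sequence of chains whose sizes and gains tend to zero have the Hausdorff limit $K$. Then $K$ is a continuum that meets $\Sigma$, and $g$ is constant on $K$. Moreover, let $q\in K\setminus\Sigma$ and let $\rho$ be as in Lemma 4.3. Then there is a continuum $K'$ with more than one point such that*
$$q\in K'\subset K\cap(q+\operatorname{span}D(q))\cap\{p:\|p-q\|\le\rho\}.$$

*Proof.* The set $K$ is connected because the sizes vanish, and $g$ is constant on it because the gains vanish. By Lemma 4.3(b), any limit of last points of the chains is stationary.

Choose a point in each chain so that these points converge to $q$. Follow the chain from there to its first point outside the closed ball of radius $\rho$ around $q$. For all late chains such a point exists, again by Lemma 4.3(b). Consider one of these pieces, and let $t$ and $\gamma$ be the size and gain of its chain.

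By parts (a) and (c) of Lemma 4.3, the complete guarded polls and the free polls that accept a direction outside $D(q)$ have sizes summing to at most $\gamma/\kappa$.

Divide the cyclic polls of the piece, in order, into groups of $2n$ and a remainder of fewer than $2n$. Every signed axis is visited within each group. So $e$ is visited, and by part (a) it is accepted. The polls that accept $e$ have sizes summing to at most $\gamma/\kappa$. Sizes are nondecreasing, so the sum of the sizes in a group is at most $2n$ times the size of a poll that accepts $e$ in the next group. The last group and the remainder contribute at most $4nt$. The cyclic polls therefore have sizes summing to at most $2n\gamma/\kappa+4nt$.

It follows that the steps not lying in $\operatorname{span}D(q)$ have total length tending to zero. Let $K'$ be a Hausdorff limit of a subsequence of the pieces. It satisfies the stated inclusions and contains a point at distance $\rho$ from $q$. □

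This suggests the following definition. Let $V$ be a subspace with $0<\dim V<n$.

- For $n\ge3$, call $V$ *exceptional* if some translate of $V$ contains a continuum in $L_d$, with more than one point, on which $g$ equals a fixed stationary value and $0\ne\nabla g\perp V$.
- For $n=2$, call $V$ *exceptional* if some translate of $V$ contains a segment in $L_d$ on which $g$ is constant and which joins a nonstationary point to a stationary one.

We say that $GZ$ is *transversal* if none of its subsets spans an exceptional subspace, in any category. The empty set is transversal.

**Proposition 4.5.** *Let $GZ$ be transversal. For every $\eta>0$ there is a $\delta>0$ such that $\chi\le\eta$ at all points of every chain whose size and gain are at most $\delta$.*

*Proof.* Otherwise compactness gives a limit $K$ as in Lemma 4.4 with $K\setminus\Sigma\neq\emptyset$. The value $c$ of $g$ on $K$ is a stationary value. For each $q\in K\setminus\Sigma$, that lemma shows that $D(q)\ne\emptyset$. Also $\operatorname{span}D(q)\ne\mathbb R^n$, because $\nabla g(q)\ne0$. This is already impossible for $n=1$.

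Let $n\ge3$, and choose $q\in K\setminus\Sigma$ for which $D(q)$ has the fewest elements. By Lemma 4.3(d), every $p\in K'$ is nonstationary and has $D(p)\subset D(q)$. Hence $D(p)=D(q)$ on $K'$. Thus $\operatorname{span}D(q)$ is exceptional, a contradiction.

Let $n=2$, and let $\Gamma$ be a component of $K\setminus\Sigma$. It is a connected subset of the $C^1$ curve $\{p\in U:g(p)=c,\ \nabla g(p)\ne0\}$, so any two of its points are joined by an arc of that curve within $\Gamma$. Along $\Gamma$ the tangent line varies continuously and is spanned by an element of the finite set $GZ$. It is therefore a fixed line $V$, and $\Gamma$ lies in a translate of $V$.

The boundary bumping theorem [15, Chapter V] states that the closure of a component of a proper open subset of a continuum meets the complement of that subset. So the segment $\overline\Gamma$ meets $\Sigma$. Thus $V$ is exceptional, again a contradiction. □

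### 4.3. Exceptional subspaces are rare

Write $z\circ\nu$ for the componentwise product. Obliqueness enters through the next lemma, a case of the finiteness of the eigenvalues of a rectangular matrix pencil [6, Lemma 1]. We include a proof.

**Lemma 4.6.** *Let $V$ be oblique, $w\in\mathbb R^n$, and $M\in\mathbb R^{n\times n}$. Only finitely many $z\in w+V$ satisfy $M\nu=z\circ\nu$ for some nonzero $\nu\in V^\perp$.*

*Proof.* Let $m=\dim V$, and replace $V$ and $V^\perp$ by their complexifications. The solutions $z$ are the points of $w+V$ at which $M-\operatorname{diag}(z)$ is not injective on $V^\perp$. They form a complex affine algebraic set, which is finite if it is bounded.

If it were unbounded, we could normalize $\nu$, divide by $\|z\|$, and pass to a limit. This would give nonzero $v\in V$ and $\nu\in V^\perp$ with $v\circ\nu=0$. But any $m$ rows of a basis of $V$ are independent. So $v$ has at most $m-1$ zero entries and $\nu$ has at least $m+1$ nonzero entries, whence $v\circ\nu\ne0$. □

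The following is the central step of the paper.

**Proposition 4.7.** *Assume* (A3) *and let $V$ be oblique. The set $E$ of $s\in(0,\infty)^n$ for which $\operatorname{diag}(s)V$ is exceptional is null. In case* (iii) *it lies in a definable null set.*

*Proof.* There is no oblique subspace when $n=1$. Suppose first that $n\ge3$. Put $S=\operatorname{diag}(s)$, $F(z,s)=g(Sz)$, and $\nu(z,s)=S\nabla g(Sz)$. Then
$$\nabla_zF=\nu,\qquad \nabla_sF=S^{-1}(z\circ\nu).\tag{4.1}$$
If $s\in E$, there are $w\in V^\perp$ and a stationary value $c$ such that
$$Y(s,w,c)=\{z\in w+V:\ Sz\in L_d,\ F(z,s)=c,\ 0\ne\nu(z,s)\in V^\perp\}$$
contains a continuum with more than one point. In particular, some coordinate takes all values of an open interval on $Y(s,w,c)$.

*The definable case.* Let $E'\supset E$ be the set of $s$ having this last property for some $w\in V^\perp$ and some stationary value $c$. It is definable. It is a countable union of definable sets, on each of which the value $c$, the coordinate $i$, and an interval $I$ with rational endpoints are fixed. Suppose that one of these sets is not null.

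On that set, choose a suitable $w(s)$ definably. For each rational $t\in I$, choose definably a point $z_t(s)\in Y(s,w(s),c)$ whose $i$th coordinate is $t$. There is an interior point $s$ at which all of these countably many maps are differentiable. Differentiate the identity $F(z_t(s),s)=c$ there. Since $z_t-w$ takes values in $V$ and $\nu_t=\nu(z_t(s),s)$ is orthogonal to $V$, (4.1) gives
$$z_t\circ\nu_t=-S\,w'(s)^T\nu_t .$$
The matrix on the right does not depend on $t$, and the points $z_t\in w+V$ are distinct. This contradicts Lemma 4.6. Hence $E'$ is null.

*The smooth case.* Let $m=\dim V$. Take $s\in E$, with $w$, $c$, and $Y=Y(s,w,c)$ as above. Choose $z_1,\dots,z_j\in Y$ so that the vectors $\nu_i=\nu(z_i,s)$ form a basis of the span of $\{\nu(z,s):z\in Y\}$. Then $1\le j\le n-m$. Choose a matrix $M$ with $M\nu_i=z_i\circ\nu_i$ for $1\le i\le j$.

Since $Y$ is infinite, Lemma 4.6 gives $z_0\in Y$ such that $\nu_0=\nu(z_0,s)$ satisfies $M\nu_0\ne z_0\circ\nu_0$. Thus there are $\lambda_0=1,\lambda_1,\dots,\lambda_j$ with
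$$\sum_{i=0}^j\lambda_i\nu_i=0,\qquad \mu:=\sum_{i=0}^j\lambda_i\,z_i\circ\nu_i=z_0\circ\nu_0-M\nu_0\ne0.\tag{4.2}$$
Up to a factor, this is the only linear relation among $\nu_0,\dots,\nu_j$.

Write $c=g(a)$, where $a$ is a critical point of $g$ on a relatively open face $P$ of $\Omega^c$. Now regard $v_i=z_i-w\in V$, $w\in V^\perp$, $a\in P\cap U$, and $s$ as variables. On the open set where all $S(w+v_i)$ lie in $U$, define the $C^r$ map
$$\Phi(v_0,\dots,v_j,w,a,s)=\big(F(w+v_i,s)-g(a)\big)_{i=0}^j .$$
At our point the derivatives in the $v_i$ and in $a$ vanish. By (4.1), the $i$th component of the differential is
$$\nu_i^T\dot w+(z_i\circ\nu_i)^TS^{-1}\dot s.\tag{4.3}$$
The $\nu_i$ lie in $V^\perp$, so (4.2) shows that these $j+1$ linear forms are independent. Our point therefore lies on the $C^r$ manifold $\mathcal W$ of zeros of $\Phi$ at which the differential is surjective.

Combining the forms (4.3) with the weights $\lambda_i$ shows that every tangent vector to $\mathcal W$ at our point satisfies $\mu^TS^{-1}\dot s=0$. So $s$ is a critical value of the projection of $\mathcal W$ onto the variable $s$. Moreover,
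$$\dim\mathcal W-n=(m-1)(j+1)+(n-m)+\dim P\le(m-1)(n-m)+2n-1<r.$$
By Sard's theorem these critical values form a null set. The manifold $\mathcal W$ depends only on $j$ and $P$, for which there are finitely many choices. Hence $E$ is null.

*The planar case.* Let $n=2$. The slope of $\operatorname{diag}(s)V$ is a fixed nonzero multiple of $s_2/s_1$. It suffices to show that the finite slopes of exceptional lines form a null set.

Let $g=c$ on a segment $[p,q]\subset L_d$ of the line $\{(a,w+Aa):a\in\mathbb R\}$, with $p\notin\Sigma$ and $q\in\Sigma$. On the part of the segment near $p$, the gradient is nonzero and orthogonal to $(1,A)$, so $\partial_2g\ne0$. Choose two interior points of that part with rational abscissae $a_0\ne a_1$. The map
$$\Psi(w,A)=\big(g(a_0,w+Aa_0),\ g(a_1,w+Aa_1)\big)$$
has a nonsingular Jacobian at our line. For each rational pair, countably many local inverses of $\Psi$ cover the set where the Jacobian is nonsingular. Thus every such segment belongs to one of countably many $C^1$ families of lines $(w(c),A(c))=\Psi^{-1}(c,c)$. Fix one family. Since $A(\cdot)$ maps null sets to null sets, it suffices to show that the levels $c$ of its segments form a null set.

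If $\nabla g(q)\ne0$, then $q$ is a vertex of $\Omega^c$ or a critical point of $g$ on an edge. These levels form a null set, by Sard's theorem in one variable.

Let $C$ be the set of levels of segments for which $\nabla g(q)=0$ and the abscissa of $q$ exceeds $a_0$. The opposite inequality is treated symmetrically. For each $c\in C$ choose one such segment, and let $h(c)$ be the abscissa of its endpoint $q$. Suppose that $c_i\to c$, with $c_i\in C\setminus\{c\}$ and $h(c_i)\ge h(c)$. Then
$$q_i=\big(h(c),\ w(c_i)+A(c_i)h(c)\big)$$
lies on the segment chosen for $c_i$. So $g(q_i)-g(q)=c_i-c$, while $\|q_i-q\|=O(|c_i-c|)$. This contradicts $\nabla g(q)=0$.

Hence each $c\in C$ is the unique maximizer of $h$ on the part of $C$ in some interval with rational endpoints. Therefore $C$ is countable, and $E$ is null. In case (iii) with $n=2$, the set $E$ is itself definable. □

**Corollary 4.8.** *Assume* (A3). *For almost every positive diagonal matrix $G$, the set $GZ$ is transversal for every oblique $Z$. For almost every nonsingular matrix $G$, it is transversal for every $Z$.*

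*Proof.* There are finitely many categories and countably many subspaces spanned by integer vectors. The first assertion thus follows from Proposition 4.7.

For the second, fix a category and a proper nonzero subspace $V$. Let $\mathcal G$ be the set of nonsingular $G$ for which $GV$ is exceptional. This is a Borel set. Indeed, for $n\ge3$, require the continuum to have diameter at least $1/i$ and to satisfy $\|\nabla g\|\ge1/i$. For $n=2$, require $\chi\ge1/i$ at one endpoint of the segment. By compactness, each requirement defines a relatively closed set of nonsingular matrices, and $\mathcal G$ is the union of these sets over $i$.

For almost every matrix $Q$, the subspace $QV$ is oblique. By Proposition 4.7 and Fubini's theorem, $\{(s,Q):\operatorname{diag}(s)Q\in\mathcal G\}$ is null. So $\operatorname{diag}(s)^{-1}\mathcal G$ is null for some $s$, and therefore $\mathcal G$ is null. □

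### 4.4. The main results

We can now state the improvement of Theorem 4.12 of [4]. Its first conclusion concerns a single iteration and allows near ties.

**Theorem 4.9.** *Assume* (A1) *and* (A2), *and let every poll within an* EXTENDED POLL *be guarded or free. Suppose that one of the following holds:*

- (a) *$Z=\emptyset$, so that all these polls are guarded;*
- (b) (A3) *holds, $Z$ is oblique, and $G=\operatorname{diag}(s)$ with $s$ outside a null subset of $(0,\infty)^n$;*
- (c) (A3) *holds, there are no finite bounds, $Z$ is arbitrary, and $G$ lies outside a null set of matrices.*

*The null sets depend only on $f$, $\Omega$, and $L$. Then for every $\eta>0$ there is a $\delta\in(0,\xi]$ with the following property. If iteration $k$ is unsuccessful, $\Delta_k\le\delta$, and $y\in\mathcal N(x_k)$ satisfies $f(y)\le f(x_k)+\delta$, then*
$$\chi(y^j)\le\eta\quad\text{at all points }y^0=y,\ y^1,\dots,y^J\text{ of the extended poll from }y.\tag{4.4}$$

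*Consequently, the limit $\hat x$ of every refining subsequence satisfies* (1.1) *and* (1.2). *More precisely, let $\hat y\in\mathcal N(\hat x)$ have $f(\hat y)=f(\hat x)$, and let $y_k\in\mathcal N(x_k)$ tend to $\hat y$ along the subsequence. Then every limit point of the extended poll points $y_k^j$ is stationary, whether or not it lies on the boundary.*

*Proof.* In each case $GZ$ is transversal: trivially in (a), and by Corollary 4.8 in (b) and (c). Take $\delta\le\xi$ small enough for Proposition 4.5 in every category.

At an unsuccessful iteration, the extended poll from $y$ is carried out, stays in $L$, and ends with a failed poll at a point of value at least $f(x_k)$. It is thus a chain of size $\Delta_k$ and gain at most $f(y)-f(x_k)$. Proposition 4.5 gives (4.4).

For the rest, $\hat y\in L$, so $f$ is continuous at $\hat y$ and $f(y_k)-f(x_k)\to0$ along the subsequence. By (4.4), $\max_j\chi(y_k^j)\to0$. Continuity of $\chi$ gives the last assertion, and $j=0$ gives (1.2). Condition (1.1) is Proposition 3.2. □

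Theorem 4.12 of [4] is the special case of (a) in which all polls are complete and the limit point is interior. Case (c) places no restriction on the polls, since $GZ$ may contain every set of $\mathcal B$.

In case (b), a good scaling can sometimes be written down. Suppose that the functions $g_d:U_d\to\mathbb R$, the box, and $L$ are semialgebraic over $\mathbb Q$. By the Tarski–Seidenberg theorem, so are the definable null sets constructed in Proposition 4.7. Each therefore lies in the zero set of a nonzero rational polynomial. Any positive $s$ with algebraically independent entries thus serves all such problems at once. By the Lindemann–Weierstrass theorem, one may take $s_i=\exp(\sqrt{\pi_i})$, where $\pi_i$ is the $i$th prime.

The same argument applies to the iterates, provided that the SEARCH does not interrupt the chains.

**Theorem 4.10.** *Under the hypotheses of Theorem 4.9, let the continuous polls at the iterates also be guarded or free. Suppose that these polls come first in step 2, that the* SEARCH *is empty after each successful iteration, and that $\Delta_k\to0$. Then $\lim_k\chi(x_k)=0$.*

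*Proof.* If iteration $k-1$ is unsuccessful, then $x_k=x_{k-1}$ forms a chain with $J=0$.

Otherwise iteration $k$ begins with a continuous poll at $x_k$. If that poll succeeds, the next iteration also begins with a continuous poll, of no smaller size, and so on. One of these polls fails, because $\Delta_k\to0$.

In both cases $x_k$ belongs to a chain of size at most $\sup_{i\ge k-1}\Delta_i$ and gain at most $f(x_k)-\lim_if(x_i)$. Both bounds tend to zero, and Proposition 4.5 applies. □

The hypothesis $\Delta_k\to0$ holds if the mesh is never coarsened. Theorem 4.2 supplies it for definable problems even when the mesh is coarsened.

**Corollary 4.11.** *Assume* (A1), (A2), (A3)(iii), *and that there are no finite bounds. For almost every basis matrix, every run of the algorithm satisfies $\Delta_k\to0$, and every limit point of its unsuccessful iterates satisfies* (1.1) *and* (1.2). *If the continuous poll comes first in step 2 and the* SEARCH *is empty after each successful iteration, then every limit point of $\{x_k\}$ is stationary.*

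*Proof.* By Theorem 4.2, every convergent subsequence of unsuccessful iterates is refining. Apply Theorems 4.9(c) and 4.10, with $Z$ so large that all polls are free. □

## 5. Examples

Both examples are variations on the one in [4, section 5.1]. There are two categories, $0$ and $1$, and $\mathcal N(x)$ consists of the two points with continuous part $x^c$. There is no SEARCH, and the stages of step 2 follow the order listed. Each poll returns the first improvement. The mesh size is kept after a success and divided by $4$ otherwise.

### 5.1. No basis matrix serves all problems

Let $x^c=(a,t)\in\mathbb R^2$ and
$$f(a,t,0)=a^2+t^2,\qquad f(a,t,1)=a^2+a(1-t)^2+\max\{|t|-2,0\}^6 .$$
This objective satisfies (A1), (A2), and all three alternatives of (A3). Take $G=I$, $\xi=\Delta_0=1$, and $x_0=(1/3,0,0)$. Poll along $\pm e_1,\pm e_2$, always trying $e_2$ first.

Suppose that $x_k=(a,0,0)$ with $a=\Delta_k/3$. The continuous poll fails. The neighbor in category $1$ has value $a^2+a$, so an extended poll starts there. It moves along $e_2$ to $(a,1,1)$, where the value is $a^2=f(x_k)$ and the poll fails. The iteration is unsuccessful. The next iteration accepts $-e_1$ and restores the same configuration on the finer mesh.

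Thus $\hat x=(0,0,0)$. Its neighbor $\hat y=(0,0,1)$ has the same value and has gradient $(1,0)$, so (1.2) fails.

Now let $G$ be any nonsingular matrix and $Q$ any nonsingular integer matrix. The objective $f((GQ)^{-1}x^c,x^d)$ reproduces this run with free polls and $Z=\{\pm Qe_j\}$. Hence the null sets in Theorem 4.9 cannot be omitted, even for oblique $Z$.

### 5.2. The order matters near the bounds

Let $x^c=(a,b,t)\in[0,2]^3$ and
$$f(a,b,t,0)=a^2+b^2+t^2,\qquad f(a,b,t,1)=a^2+b^2+(a-b)(1-t)^2 .$$
Take $\xi=12$, so that $L=\Omega$. For any $s\in[1,2]^3$, let $G=\operatorname{diag}(s)$, $\Delta_0=1/4$, and $x_0=(s_1\Delta_0/3,0,0,0)$. All poll centers below have $b=0$, so a coordinate set is compulsory. We use $\{\pm s_ie_i\}$ and always try $s_3e_3$ first. These polls are not guarded.

Suppose that $x_k=(a,0,0,0)$ with $a=s_1\Delta_k/3$. The continuous poll fails. The extended poll in category $1$ increases $t$ until $|1-t|\le s_3\Delta_k/2\le\Delta_k$. At that point the steps along $-e_1$ and $-e_2$ are infeasible, and those along $e_1$ and $\pm e_3$ give no improvement. The step along $e_2$ changes the value by
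$$s_2\Delta_k\big(s_2\Delta_k-(1-t)^2\big)>0 .$$
The final value is at least $a^2$, so the iteration is unsuccessful. The next iteration restores the configuration as before.

The limit $\hat x$ is the origin in category $0$. Its neighbor in category $1$ has the same value and has gradient $(1,-1,0)$, so $e_2$ is a feasible descent direction there. Condition (1.2) thus fails for a polynomial objective on a set of scalings of positive measure. The requirement that the polls near the bounds be guarded cannot simply be dropped from Theorem 4.9(b).
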